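# Near-optimal exact preference elicitation by rescaling comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear preference model, a comparison keeps its meaning when its difference vector is multiplied by a positive number. We use this freedom to choose questions for a user who has an unknown linear utility on $n$ features and answers without error. Given any $N$ alternatives, an exactly optimal one can be found with $O(n\log^4 n\,\log N)$ questions, each comparing one alternative with a mixture of two others. Their complete ranking can be found within the same bound by comparing two mixtures of two alternatives. The strategies are deterministic, and they choose the mixing proportions freely. The bounds do not depend on margins, units or numerical precision, and they are optimal up to a factor polylogarithmic in $n$. With one alternative fewer per question, each task can require $\Omega(N)$ questions in fixed dimension. The results follow from a nearly optimal decision tree for point location in an arbitrary hyperplane arrangement, in which each query combines just two of the given hyperplanes. For rational data, a randomised version is always correct and runs in expected polynomial time.

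*Keywords:* Preference elicitation; Preference inference; Scaling invariance; Linear decision trees

## 1. Introduction

A recommender system often knows little about its user beyond a few statements of the form "I prefer $a$ to $b$". A standard model represents alternatives as vectors in $\mathbb R^n$ and reads this statement as $w\cdot(a-b)>0$, for an unknown weight vector $w$.

Montazery and Wilson [1] pointed out that the statement is unchanged when $a-b$ is rescaled. The conclusions of maximum margin learning, however, depend both on this scaling and on the units of the features. They defined cautious preference relations that keep only the conclusions common to all scalings. These relations can leave many pairs undecided and many alternatives possibly optimal, and their paper proposes combining them with a conversational recommender. This raises the question that we study. *How many questions are needed to remove the indecision completely, if nothing may be assumed about scales?*

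Ordinary comparisons do not give a good answer. Even with three features, finding the best of $N$ alternatives can require $\Omega(N)$ of them (Proposition 14). Rescaling provides the remedy. Suppose that $b$ is better than $a$, and $c$ is worse. Adding rescaled versions of the two differences gives $p(b-a)+(1-p)(c-a)$. The sign of its utility says whether the mixture $pb+(1-p)c$ is preferred to $a$. If the mixture is presented as a lottery, this is the standard gamble of utility assessment [2]. We show that such questions are almost as powerful, in the worst case, as arbitrary linear questions.

Earlier guarantees for eliciting linear utilities typically concern approximate optimality or approximate recovery of $w$; see, e.g., [3–5]. Kane, Lovett, Moran and Zhang [6] obtain exact inference from unscaled comparisons, assuming a margin or bounded precision, and show that some assumption is necessary.

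Without such assumptions, the underlying task is *point location*: given $N$ vectors $\gamma$, determine every sign of $w\cdot\gamma$. Meiser [7] showed that $\mathrm{poly}(n)\log N$ linear questions suffice. Kane, Lovett and Moran [8] introduced questions that combine only two of the given vectors. They call these generalized comparisons, and we call them *rescaled pair questions*. Table 1 lists the best earlier bounds known to us.

**Table 1.** Numbers of questions for determining $N$ signs in dimension $n$.

| Source | Questions | Strategy | Bound |
|---|---|---|---|
| [8] | rescaled pair | deterministic | $O(n^4\log n\log N)$ |
| [8] | rescaled pair | randomised, always correct | $O(n^3\log n\log N)$ |
| [9] | arbitrary linear | randomised, always correct | $O(n^2\log N)$ |
| [10] | arbitrary linear | randomised, always correct | $n\,2^{O(\sqrt{\log n\log\log n})}\log N$ |
| [10] | arbitrary linear | randomised, may err | $O(n\log^2 n\log N)$ |
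| Theorem 9 | rescaled pair | deterministic | $O(n\log^4 n\log N)$ |

We build on three earlier ideas:

- Both [8] and [10] rescale the vectors using Forster's transformation [11].
- Hopkins, Kane, Lovett and Mahajan [10] save questions by setting aside a subspace on which $w$ is small.
- Cohen et al. [12] show that shrinking a few rows of a matrix makes all its leverage scores small.

Our new step is a recursion that applies the last of these in successive quotient spaces. The vectors lost by shrinking are charged to the dimensions removed, so that each level loses only a factor $1+O(1/\log n)$.

*Summary of contributions.* We prove the last row of Table 1. For rescaled pair questions, it reduces the dependence on $n$ from cubic (randomised) or quartic (deterministic) to nearly linear. It also improves the listed bounds for always-correct strategies that ask arbitrary linear questions. We deduce that three alternatives per question suffice for finding an optimal alternative, and four suffice for ranking. Neither number can be reduced, and no fixed finite menu of scale factors suffices. All results assume a linear utility and correct answers.

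Section 2 gives the definitions, and Section 3 the geometric tools. Section 4 proves the main theorem, which Section 5 applies to optimisation and ranking. Lower bounds are in Section 6 and running time is treated in Section 7. Section 8 concludes. Proofs omitted from the text are in the appendix.

## 2. Preliminaries

Throughout, $n\ge2$ and logarithms have base two. The user's weight vector $w\in\mathbb R^n$ is arbitrary; in particular, ties are allowed.

### 2.1. Questions and strategies

**Definition 1** *(Question, strategy).* A *question* is a vector $q\in\mathbb R^n$. Its answer is $\operatorname{sign}(w\cdot q)\in\{-,0,+\}$, which we also call the *sign of $q$*. A *strategy* chooses each question using the earlier answers. The zero vector is never actually asked.

**Definition 2** *(Rescaled pair question).* For a finite set $\Gamma\subseteq\mathbb R^n$, a *rescaled pair question* is a vector $s\gamma+s'\gamma'$ with $\gamma,\gamma'\in\Gamma$ and $s,s'\in\mathbb R$.

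**Definition 3** *(Gambles).* Let $a,b,c,d$ belong to a set $A$ of alternatives, and let $p\in[0,1]$. A *standard gamble* compares $a$ with $pb+(1-p)c$. A *paired gamble* compares $pa+(1-p)c$ with $pb+(1-p)d$.

### 2.2. Leverage

We work with finite indexed families of vectors, so repetitions are allowed. The *rank* of a family is the dimension of its span.

**Definition 4** *(Leverage).* Let $Y$ span a space $U$ of dimension $r\ge1$. In any coordinates on $U$, put $G=\sum_{z\in Y}zz^{\mathsf T}$. The *leverage* of $y\in Y$ is
$$
\ell(y)=y^{\mathsf T}G^{-1}y=\max_{\varphi\ne0}\frac{\varphi(y)^2}{\sum_{z\in Y}\varphi(z)^2},
$$
where $\varphi$ ranges over linear functionals on $U$. In a family of rank zero, all leverages are zero.

The following facts are standard.

**Lemma 1.** *Let $Y$ have rank $r$.*

(i) *The leverages sum to $r$.*

(ii) *Deleting or shrinking other members does not decrease $\ell(y)$. Dividing $y$ by $\kappa\ge1$ divides $\ell(y)$ by at most $\kappa^2$.*

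(iii) *If a basis is drawn from $Y$ with probability proportional to its squared determinant, then it contains $y$ with probability $\ell(y)$.*

### 2.3. Overall view of the method

If the numbers $|w\cdot\gamma|$ are of comparable size, then measuring a suitable basis to $O(\log n)$ bits determines many signs. The difficulty is that these numbers may range over arbitrarily many orders of magnitude.

We first rescale the vectors to make their leverages small, and find the median of $|w\cdot y|$ on a sample. The lower half of the sample identifies about half of the dimensions on which $w$ is not much larger than the median. We factor out these dimensions, treat their contribution as a bounded error, and recurse. With a limited number of exceptions, the recursive call determines the signs of the vectors far above the median. A measurement then determines the signs of those near it.

## 3. Rescaling of comparisons

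The constructions in this section ask no questions. All families have rank at most $n$, and $0<\delta\le1/2$.

### 3.1. Balancing the leverages

The next result is a form of the reweighting lemma of [12] that also tracks the loss of rank.

**Proposition 2.** *Let $X$ be a family of at most $M$ vectors, of rank $k$, and let $1\le\mu\le M$. One can discard a subfamily $Z$, and multiply each remaining vector by a factor in $(0,1]$, so that the resulting family $Y$, of rank $r$, satisfies:*

(i) $|Z|\le(1+\delta)\mu(k-r)$;

(ii) $\ell(y)\le1/\mu$ *for every $y\in Y$;*

(iii) $\ell(y)\ge1/((1+\delta)\mu)$ *for every $y\in Y$ whose factor is less than $1$.*

We call the members in (iii) *shrunk*.

**Example 1.** Take $X=\{T,T^2,\dots,T^M\}\subseteq\mathbb R$, with $T$ and $M$ large, and let $\mu=3$. The largest member has leverage close to $1$. Shrinking the two largest members to $T^{M-2}$ gives three members with leverage just below $1/3$. The other members keep their scales.

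### 3.2. Representative samples

Let $Y$ have rank $r\ge1$ and leverages at most $1/\mu$, and suppose that $|Y|\le8n\mu$. Give its span the inner product $\langle y,z\rangle=\mu\,y^{\mathsf T}G^{-1}z$. In orthonormal coordinates for this inner product,
$$
\|y\|^2=\mu\ell(y)\le1,\qquad \sum_{y\in Y}yy^{\mathsf T}=\mu I. \tag{1}
$$
Write $\hat y=y/\|y\|$. A *sample* is a sequence $S$ of $m=\lceil Cr/\delta^2\rceil$ non-zero members of $Y$, where $C$ is a sufficiently large absolute constant. Its terms are counted with multiplicity.

**Definition 5** *(Admissible and good samples).* A sample is *admissible* if
$$
\Big\|\frac rm\sum_{y\in S}\hat y\hat y^{\mathsf T}-I\Big\|_F\le\delta\sqrt r
\qquad\text{and}\qquad
\frac rm\sum_{y\in S}\|y\|^{-2}\le48n, \tag{2}
$$
where $\|\cdot\|_F$ is the Frobenius norm. It is *good* if, in addition, every set $R=\{y\in Y:|\varphi(y)|\ge c\}$, with $\varphi$ linear and $c\in\mathbb R$, satisfies
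$$
\sum_{y\in R}\ell(y)\ge r\Big(\frac{|S\cap R|}{m}-\delta\Big). \tag{3}
$$

**Proposition 3.** *Draw the terms of $S$ independently, choosing $y$ with probability $\ell(y)/r$. Then $S$ is admissible with probability at least $2/3$. Given that it is admissible, it is good with probability at least $7/8$. In particular, a good sample exists.*

### 3.3. Spanning subsets

Any portion of an admissible sample spans almost its proportional share of the dimensions, in a well-conditioned way. Put $\eta=\delta/(14n)$.

**Proposition 4.** *Let $H$ consist of $\beta m$ terms of an admissible sample. There is a linearly independent $B\subseteq H$ with $|B|\ge(\beta-2\delta)r$ and the following property. For every $y\in Y$, the orthogonal projection of $y$ onto $\operatorname{span}B$ has the form $\sum_{b\in B}c_b b$, with all $|c_b|\le1/\eta$.*

We also use the barycentric spanners of Awerbuch and Kleinberg [13].

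**Lemma 5.** *Every finite family contains a basis of its span in which each member has coordinates of absolute value at most $2$.*

## 4. Determining all signs

Fix a finite set $\Gamma\subseteq\mathbb R^n$. A vector is *resolved* once the strategy has recorded its sign. For this purpose, and in set operations, we identify a positive multiple of $\gamma$ with $\gamma$.

The strategy works in phases. A phase starts with $M>8n$ unresolved vectors and uses the parameters
$$
h=\lceil2\log n\rceil,\qquad \delta=\frac1{26h},\qquad \mu_d=(1-13\delta)^d\,\frac{M}{4n}.
$$
For $0\le d\le h$, Bernoulli's inequality and a direct expansion give
$$
\mu_d\ge\frac M{8n}>1,\qquad (1+5\delta)\mu_{d+1}\le(1-8\delta)\mu_d. \tag{4}
$$

### 4.1. Subproblems

The strategy never observes the value of a utility, but it can compare magnitudes.

**Definition 6** *(Yardstick).* A *yardstick* is a number $w\cdot z$ that is known to be non-negative, where $z$ is a known real multiple of a member of $\Gamma$. The strategy stores it as the vector $z$.

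Zero is a yardstick, as is any known positive multiple of a yardstick. If $y$ is a resolved multiple of a member of $\Gamma$, then $|w\cdot y|$ is a yardstick. One rescaled pair question compares two yardsticks. One such question also compares $w\cdot y$ with any known multiple of a yardstick, whether or not $y$ is resolved.

**Definition 7** *(Subproblem).* A *subproblem* $(X,L,\rho)$ consists of

- a family $X$ of at most $M$ positive multiples of distinct members of $\Gamma$;
- a subspace $L$ spanned by members of $\Gamma$; and
- a yardstick $\rho$,

such that some linear functional $\varphi$ vanishing on $L$ satisfies
$$
|w\cdot x-\varphi(x)|\le\rho\qquad\text{for all }x\in X. \tag{5}
$$
Its *rank* is the rank of $X$ in the quotient $\mathbb R^n/L$.

The strategy does not know $\varphi$. Note that (5) is preserved when members of $X$ are removed or shrunk.

### 4.2. The procedure

In Algorithm 1, the constructions of Section 3 are applied to the images of the vectors in $\mathbb R^n/L$. Questions always concern the vectors themselves.

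---

**Algorithm 1.** $\mathrm{Resolve}(X,L,\rho,d)$

Let $k$ be the rank on entry, and put $\mu=\mu_d$. Repeat the following *pass* until it returns.

1. **Rescale.** Remove the resolved members from $X$. Apply Proposition 2 to a copy of $X$, obtaining $Z$ and a family $Y$ of rank $r$. If $r=0$, return $Z$.

2. **Sample.** Choose an admissible sample $S$ of $Y$, and ask the sign of each term. Find a median $\theta_0$ of the numbers $|w\cdot y|$, $y\in S$. Put $\theta=\max(\theta_0,24n\rho)$. Find the subsequence $H$ of terms with $|w\cdot y|\le\theta$.

3. **Recurse.** Obtain $B\subseteq H$ from Proposition 4. Using a copy of $Y$, compute
$$O=\mathrm{Resolve}\big(Y,\ L+\operatorname{span}B,\ 3n\theta/\eta,\ d+1\big).$$

4. **Measure.** Let $Y'$ consist of the unresolved members of $Y\setminus O$.
   - If $\theta=0$, record sign zero for all of $Y'$.
   - Otherwise, take a basis $b_1,\dots,b_j$ from $Y'$ as in Lemma 5. Bisect the interval $[-72n^2/\eta,\,72n^2/\eta]$ to find numbers $e_i$ with $|w\cdot b_i/\theta-e_i|\le1/(16n)$. For each $y\in Y'$, write $y\equiv\sum_i c_ib_i\pmod L$ and put $e(y)=\sum_i c_ie_i$. If $|e(y)|>1/4$, record the sign of $e(y)$ as the sign of $y$.

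5. **Test.** Let $O'$ consist of $Z$, $O$, and the shrunk members of $Y$ that remain unresolved. If $\theta_0\le24n\rho$ and $|O'|\le(1+5\delta)\mu k$, return $O'$.

---

A phase calls $\mathrm{Resolve}(X,\{0\},0,0)$, where $X$ contains the $M$ unresolved members of $\Gamma$. Here (5) holds with $\varphi(x)=w\cdot x$. We call $d$ the *depth* of a call, and $r$ the *rank of a pass*.

Within a pass, write $\beta=|H|/m$. Since $\theta\ge\theta_0$, we have $\beta\ge1/2$. By Proposition 4, the recursive call has rank
$$
r-|B|\le(1-\beta+2\delta)r\le(\tfrac12+2\delta)r\le0.6\,r. \tag{6}
$$
As $0.6^hn<1$, induction on the depth shows that passes of positive rank occur only at depths below $h$. Thus (4) applies to every call. It supplies the hypotheses $\mu\ge1$ and $|Y|\le8n\mu$ used in Section 3.

### 4.3. Correctness

**Proposition 6.** *Every call in a phase is made on a subproblem, and every recorded sign is correct. Moreover:*

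(i) *After Step 4 of a pass, every unresolved $y\in Y\setminus O$ satisfies $|w\cdot y|\le\theta/2$. If $\theta=0$, there is no such $y$.*

(ii) *If a call of rank $k$ at depth $d$ returns, then the returned set has at most $(1+5\delta)\mu_dk$ members. Every unresolved $x\in X$ outside that set satisfies $|w\cdot x|\le24n\rho$.*

**Proof.** We first check that Step 3 produces a subproblem. Let $U$ be the span of $Y$ in $\mathbb R^n/L$, and let $P$ be the orthogonal projection of $U$ onto the span of $B$. Extend the functional $\varphi-\varphi\circ P$ from $U$ to $\mathbb R^n/L$, and regard it as a functional $\varphi'$ on $\mathbb R^n$. It vanishes on $L+\operatorname{span}B$.

For $b\in B$ we have $|\varphi(b)|\le\theta+\rho\le2\theta$. Proposition 4 therefore gives, for all $y\in Y$,
$$
|w\cdot y-\varphi'(y)|\le\rho+|\varphi(Py)|\le\rho+2n\theta/\eta\le3n\theta/\eta.
$$
This is (5) for the recursive call.

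We prove the remaining assertions by induction on the rank. Suppose that a call returns in Step 1. Proposition 2(i) bounds $|Z|$. The members of $Y$ lie in $L$, and by Proposition 2(iii) none is shrunk. So (5) gives $|w\cdot x|\le\rho$ for them, proving (ii) in this case.

Now consider a pass of positive rank. By (ii) for the recursive call, every $y\in Y'$ satisfies $|w\cdot y|\le72n^2\theta/\eta$. This justifies both the case $\theta=0$ and the initial interval of the bisection. If $\theta>0$, then $\varphi(y)=\sum_i c_i\varphi(b_i)$ and $\sum_i|c_i|\le2n$. Hence
$$
|w\cdot y-e(y)\theta|\le(1+2n)\rho+2n\cdot\frac{\theta}{16n}\le\frac\theta8+\frac\theta8=\frac\theta4.
$$
The recorded signs are therefore correct. A member left unresolved has $|e(y)|\le1/4$, and so $|w\cdot y|\le\theta/2$. This proves (i).

If the call returns in Step 5, then the size bound has been tested, and $\theta=24n\rho$. An unresolved $x\notin O'$ belongs to $Y\setminus O$ and is not shrunk. So (i) implies (ii). □

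### 4.4. The number of questions

Call a pass of positive rank *good* if its sample is good. The following lemma is the central step.

**Lemma 7.** *A completed good pass of rank $r$ at depth $d$ either returns, or resolves at least $\delta\mu_dr$ vectors, counting those resolved by its recursive call.*

**Proof.** Put $\mu=\mu_d$ and
$$
R=\{y\in Y:|\varphi(y)|\ge\theta-\rho\}.
$$
By (5), $R$ contains every $y$ with $|w\cdot y|\ge\theta$. If $\theta>0$, every member of $R$ satisfies $|w\cdot y|\ge\theta-2\rho>\theta/2$. Thus, by Proposition 6(i), all of $R\setminus O$ is resolved by the end of Step 4. The same is true when $\theta=0$. Also, Proposition 6(ii), (4) and (6) give
$$
|O|\le(1-8\delta)\,\mu\,(1-\beta+2\delta)\,r. \tag{7}
$$

*Case 1: $\theta_0>24n\rho$.* Here $\theta$ is a median, so at least half of the sample lies in $R$. By (3), $R$ has total leverage at least $(\frac12-\delta)r$. Each leverage is at most $1/\mu$, so $|R|\ge(\frac12-\delta)\mu r$. Since $\beta\ge1/2$, (7) gives
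$$
|O|\le(1-8\delta)(\tfrac12+2\delta)\mu r\le(\tfrac12-2\delta)\mu r.
$$
Hence $|R\setminus O|\ge\delta\mu r$. All these vectors were unresolved when the pass began.

*Case 2: $\theta_0\le24n\rho$.* The sample terms outside $H$ lie in $R$. By (3) and Lemma 1(i), $Y\setminus R$ has total leverage at most $(\beta+\delta)r$. Every unresolved shrunk member outside $O$ lies in $Y\setminus R$. By Proposition 2(iii), there are at most $(1+\delta)(\beta+\delta)\mu r$ of them.

The current rank of $X$ is at most $k$. Using Proposition 2(i) and (7), we obtain
$$
\begin{aligned}
|O'|&\le(1+\delta)\mu(k-r)+(1-\beta+2\delta)\mu r+(1+\delta)(\beta+\delta)\mu r\\
&\le(1+\delta)\mu(k-r)+(1+5\delta)\mu r\\
&\le(1+5\delta)\mu k.
\end{aligned}
$$
So the pass returns. □

**Proposition 8.** *If every sample is good, then a phase resolves at least $M/2$ vectors using $O(n\log^4n)$ rescaled pair questions.*

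**Proof.** By Lemma 7, a completed pass that does not return resolves a new vector. Induction on the rank then shows that every call terminates.

The top call returns at most $(1+5\delta)M/4\le M/2$ vectors. Its yardstick is zero, so Proposition 6(ii) shows that every other unresolved vector has sign zero. The phase records these signs as well.

Consider a pass of rank $r\ge1$, excluding its recursive call. Step 2 uses $O(m)$ questions, since a median can be selected with linearly many comparisons [14]. Step 4 uses $O(r\log n)$ questions. The pass therefore costs $O(rh^2)$. A pass of rank zero asks nothing.

Let $W_d$ be the sum of the ranks of all passes at depth $d$. Different passes at the same depth resolve disjoint sets of vectors. By Lemma 7 and (4), those that are not the last pass of their call contribute at most $M/(\delta\mu_d)\le8n/\delta$ to $W_d$. By (6), the last pass of a recursive call has rank at most $0.6$ times that of the pass making the call. Hence
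$$
W_0\le 8n/\delta+n,\qquad W_d\le8n/\delta+0.6\,W_{d-1}\quad(d\ge1). \tag{8}
$$
It follows that $W_d\le20n/\delta$ for every $d$. The number of questions is thus $O(h^2\cdot h\cdot n/\delta)=O(nh^4)$. □

**Theorem 9.** *For every set $\Gamma$ of $N$ vectors in $\mathbb R^n$, there is a deterministic strategy that, for every $w\in\mathbb R^n$, determines $\operatorname{sign}(w\cdot\gamma)$ for all $\gamma\in\Gamma$ using*
$$
O\big(n\log^4n\,\log(2+N/n)\big)
$$
*rescaled pair questions.*

**Proof.** Whether a sample is good depends only on the known family $Y$ modulo $L$. By Proposition 3, the strategy can therefore always choose the first good sample in a fixed enumeration. Run phases while more than $8n$ vectors are unresolved, and then ask the remaining signs directly. By Proposition 8, each phase at least halves the number of unresolved vectors. □

## 5. Optimal alternatives and rankings

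Let $A\subseteq\mathbb R^n$ be a set of $N\ge2$ alternatives. An alternative is *optimal* if it maximises $w\cdot a$ over $A$.

**Theorem 10.** *For every $A$, there is a deterministic strategy that finds an optimal alternative using $O(n\log^4n\,\log(2+N/n))$ standard gambles on $A$.*

**Proof.** Maintain a set $A'\subseteq A$ containing an optimal alternative, starting with $A'=A$. While $|A'|>8n+1$, perform the following round.

Choose $O(n)$ members of $A'$ that meet every open halfspace containing at least a quarter of $A'$. Such a set exists by the sampling theorem stated in the appendix. Find its best member $a$ by ordinary comparisons, which are gambles with $p=1$. Fewer than $|A'|/4$ members of $A'$ are strictly better than $a$.

Run one phase on $\Gamma=\{b-a:b\in A'\setminus\{a\}\}$, and remove every $b$ found to satisfy $w\cdot(b-a)\le0$. An optimal alternative remains, because $a$ is kept. By Proposition 8, the number removed is at least
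$$
(|A'|-1)/2-|A'|/4\ge|A'|/5.
$$
Thus $O(\log(2+N/n))$ rounds suffice. At most $8n$ further comparisons finish the search.

Each question in a phase has the form $s(b-a)+s'(c-a)$. It combines at most three alternatives, with coefficients summing to zero. Unless all the coefficients vanish, exactly one is positive or exactly one is negative. Dividing by that coefficient turns the question into a standard gamble. □

**Theorem 11.** *For every $A$, there is a deterministic strategy that finds the user's complete ranking of $A$, including ties, using $O(n\log^4n\,\log N)$ paired gambles on $A$.*

**Proof.** Apply Theorem 9 to $\Gamma=\{a-b:a,b\in A\}$. As $\Gamma=-\Gamma$, each question can be written as $s(a-b)+s'(c-d)$ with $s,s'\ge0$. Dividing by $s+s'$ gives a paired gamble. □

This removes the indecision of the relations in [1]. Those relations take strict preferences as inputs, so we state the consequence for strict answers.

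**Corollary 12.** *Suppose that the strategy of Theorem 11 receives no answer of indifference. Let $\Lambda$ consist of its questions, oriented so that $w\cdot\lambda>0$. Then the consistency-based relation, the maximum margin relation and the three scaling-invariant relations of [1], with inputs $\Lambda$, all equal the user's ranking on $A$.*

**Proof.** Each relation holds between $a$ and $b$ exactly when $u\cdot a\ge u\cdot b$ for every $u$ in a certain non-empty set. Every $u$ in that set satisfies $u\cdot\lambda>0$ for all $\lambda\in\Lambda$ [1, Proposition 28]. Such a $u$ gives the same answers as $w$, so by Theorem 11 it induces the same ranking. □

## 6. Lower bounds

We first allow arbitrary linear questions. The argument adapts the face-counting method of Yao and Rivest [15].

**Proposition 13.** *For $n\ge3$ and $N\ge2n$, there is a set of at most $N$ alternatives in $\mathbb R^n$ for which every deterministic strategy needs $\Omega(n\log(N/n))$ questions, in the worst case, to find an optimal alternative.*

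In this range, Theorem 10 is therefore optimal up to a factor $O(\log^4n)$. Since a ranking determines an optimal alternative, Theorem 11 is optimal up to a factor polylogarithmic in $n$.

The next result shows that the form of our questions cannot be simplified. Part (ii) uses widely separated scales, as does the lower bound for unscaled comparisons in [6].

**Proposition 14.** *In each case below, there is a set of $N$ alternatives for which the stated worst-case bound holds for every deterministic strategy.*

(i) *In $\mathbb R^4$, if each question is a linear combination of at most two alternatives, then finding an optimal alternative takes at least $(N-1)/2$ questions.*

(ii) *Fix a finite set $F\subseteq\mathbb R$ and an integer $j\ge1$. In $\mathbb R^3$, if each question combines at most $j$ distinct alternatives with coefficients in $F$, then finding an optimal alternative takes at least $(N-1)/j$ questions.*

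(iii) *In $\mathbb R^6$, with $N$ even, if each question is a linear combination of at most three alternatives, then finding the ranking takes at least $N/2$ questions.*

## 7. Computation of the questions

The deterministic strategies need good samples, and we give no polynomial-time method for checking (3). Random sampling avoids this check, because Proposition 6 requires only admissibility.

**Theorem 15.** *Suppose that $\Gamma$, or $A$, is given as an explicit list of rational vectors. The tasks of Theorems 9–11 have randomised strategies that use the same kinds of question and are always correct. For every $w$, their expected numbers of questions satisfy the same bounds, and their expected running times are polynomial in the length of the list in bits.*

## 8. Summary and discussion

For a linear utility and correct answers, $O(n\log^4n\log N)$ simple questions identify an optimal alternative or the whole ranking, whatever the scales of the data. The questions involve three and four given alternatives respectively, and these numbers are the smallest that permit a bound logarithmic in $N$.

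Two limitations matter in applications. First, the mixing proportions may need to be very precise, and Proposition 14(ii) shows that no fixed finite menu can replace them in the worst case. Second, we have not treated inconsistent answers or tested the method experimentally. It remains open whether the factor $\log^4n$ can be removed, and whether a deterministic strategy with our bound can be computed in polynomial time.

## Appendix

### Results in Section 2

**Proof of Lemma 1.** The case $r=0$ is trivial. Otherwise, part (i) is the identity $\operatorname{tr}(G^{-1}G)=r$. For (ii), assume $y\ne0$ and keep the maximising functional in Definition 4. The denominator does not increase, and the numerator is either unchanged or divided by $\kappa^2$. For (iii), the Cauchy–Binet formula shows that the probability of omitting $y$ is $\det(G-yy^{\mathsf T})/\det G=1-\ell(y)$. □

### Results in Section 3

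**Proof of Proposition 2.** We may assume that $X$ is non-empty. Write each member as $x=\sigma_xa_x$, with a *scale* $\sigma_x>0$. For existence alone, one can take all $\sigma_x=1$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme initial scales.

Choose $\Delta\ge1$ so that, whenever some $a_x$ is expanded in a linearly independent subfamily of these vectors, every non-zero coefficient has absolute value at least $1/\Delta$. Put
$$
\kappa=1+\delta/4,\qquad \varepsilon=\frac{\delta}{8nM^2\Delta}.
$$
Repeatedly perform the first applicable operation below, stopping when neither applies.

- **Discard.** Suppose that some scale is at most $\sigma_{\min}\varepsilon^M$. At least one of the $M$ intervals $(\sigma_{\min}\varepsilon^{i+1},\sigma_{\min}\varepsilon^i)$, $0\le i<M$, contains no scale. Choose one, and discard all members whose scales lie below it.
- **Shrink.** If some member has leverage greater than $1/\mu$, divide its scale by $\kappa$.

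There are at most $M$ discards, and the number of shrinking operations is at most
$$
M\Big(1+\log_\kappa\frac{\sigma_{\max}}{\sigma_{\min}\varepsilon^M}\Big). \tag{9}
$$
So the process stops. At that point (ii) holds, and all remaining scales exceed $\sigma_{\min}\varepsilon^M$.

By Lemma 1(ii), a member that has been shrunk has leverage at least $1/(\kappa^2\mu)$ for as long as it remains. Since $\kappa^2\le1+\delta$, this proves (iii).

For (i), consider a discard that changes the rank from $r_1$ to $r_2$. Call the discarded members *small* and the others *large*. A basis with more than $r_1-r_2$ small members has fewer than $r_2$ large members. Some large member then lies outside the span of the large members of that basis, and can be exchanged for a small one. The exchange multiplies the absolute determinant by at least $1/(\varepsilon\Delta)$.

Any basis arises by such an exchange from at most $M^2$ bases. Under the distribution in Lemma 1(iii), the probability of having more than $r_1-r_2$ small members is therefore at most $M^2\varepsilon^2\Delta^2$. Hence the total leverage of the small members is at most
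$$
r_1-r_2+nM^2\varepsilon^2\Delta^2\le r_1-r_2+\frac{\delta}{8\mu}.
$$
Every small member has been shrunk, so there are at most $\kappa^2(\mu(r_1-r_2)+\delta/8)$ of them. There is at least one, which forces $r_1-r_2\ge1$. Their number is thus at most
$$
\kappa^2(1+\delta/8)\mu(r_1-r_2)\le(1+\delta)\mu(r_1-r_2).
$$
Summing over the discards proves (i). □

We use the following sharp form of the Vapnik–Chervonenkis sampling theorem, due to Talagrand; see [16]. *There is an absolute constant $C_0$ such that, for any distribution on $\mathbb R^r$ and any $0<\alpha<1$, a sample of at least $C_0(r+1)/\alpha^2$ independent points has the following property with probability at least $11/12$: the sample frequency of every open or closed halfspace is within $\alpha$ of its probability.* Theorem 10 uses this with $\alpha=1/5$.

**Proof of Proposition 3.** By (1), one random term satisfies $\mathbb E[r\hat y\hat y^{\mathsf T}]=I$. Also $\|r\hat y\hat y^{\mathsf T}\|_F^2=r^2$. By independence, the expected square of the Frobenius norm in (2) is at most $r^2/m$. This is at most $\delta^2r/6$ when $C\ge6$.

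The second expression in (2) has expectation at most $|Y|/\mu\le8n$. By Markov's inequality, each condition in (2) fails with probability at most $1/6$.

Condition (3) is trivial for $c\le0$. For $c>0$, the set $R$ is empty or is cut out by two disjoint halfspaces. The sampling theorem with $\alpha=\delta/2$ shows that, for $C$ large enough, (3) fails with probability at most $1/12$. Given admissibility, its failure probability is at most $(1/12)/(2/3)=1/8$. □

**Proof of Proposition 4.** Start with $B$ empty, and apply either of the following operations for as long as possible:

- add a member of $H$ at distance more than $2\eta$ from $\operatorname{span}B$;
- remove a member of $B$ at distance less than $\eta$ from the span of the others.

The set $B$ stays independent. Let $\operatorname{vol}(B)$ be the volume of the parallelepiped that it spans. The quantity $\operatorname{vol}(B)/\eta^{|B|}$ starts at $1$, and by (1) it never exceeds $\eta^{-r}$. Each addition at least doubles it, and each removal increases it. So there are at most $r\log(1/\eta)$ additions, and no more removals than additions.

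Let $P$ be the orthogonal projection onto the span of the final $B$. If $Py=\sum_b c_bb$, then the component orthogonal to $B\setminus\{b\}$ gives $|c_b|\eta\le\|Py\|\le1$.

Put $T=(r/m)\sum_{y\in S}\hat y\hat y^{\mathsf T}$. The first condition in (2) and the Cauchy–Schwarz inequality give $\operatorname{tr}(PT)\le|B|+\delta r$. The second condition gives
$$
\operatorname{tr}(PT)\ge\frac rm\sum_{y\in H}\Big(1-\frac{4\eta^2}{\|y\|^2}\Big)\ge\beta r-192n\eta^2\ge\beta r-\delta r.
$$
Together these yield $|B|\ge(\beta-2\delta)r$. □

**Proof of Lemma 5.** Start with any basis from the family. If some member has a coordinate of absolute value greater than $2$, exchange it for the corresponding basis vector. This more than doubles the absolute determinant, so the process stops. □

### Results in Section 6

**Proof of Proposition 13.** Put $b=\lfloor n/3\rfloor$ and $g=\lfloor(N-1)/b\rfloor$, and choose $b$ disjoint blocks of three coordinates. Let $A$ contain $0$. For each block and each $i\in\{1,\dots,g\}$, let it also contain the vector that equals $-(1,i,i^2)$ on that block and is zero elsewhere.

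Let $K$ be the closed cone of weight vectors for which $0$ is optimal. Its interior is non-empty, and there $0$ is uniquely optimal.

Consider a strategy asking at most $Q$ questions. At most $2^Q$ of its leaves are reached through strict answers only. Each corresponds to an open cone defined by at most $Q$ inequalities. Call such a cone *relevant* if it meets the interior of $K$. Its leaf must then output $0$, so the cone is contained in $K$. The relevant cones cover the interior of $K$ apart from finitely many hyperplanes. Their closures therefore cover $K$.

For each $(i_1,\dots,i_b)\in\{1,\dots,g\}^b$, define a weight vector whose $j$th block is $(i_j^2,-2i_j,1)$, with any remaining coordinates zero. It lies in $K$. The non-zero alternatives to which it gives utility zero are exactly those with index $i_j$ in block $j$. For this vector, record a relevant cone whose closure contains it, together with the set of that cone's inequalities that are tight. There are at most $4^Q$ possible records.

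Suppose that two distinct such vectors $u,u'$ have the same record. For small $\epsilon>0$, the vector $u+\epsilon(u-u')$ lies in the closure of the same cone, and hence in $K$. But some $a\in A$ has $u\cdot a=0>u'\cdot a$. The new vector gives $a$ positive utility, a contradiction. Thus $g^b\le4^Q$, and $Q\ge(b/2)\log g=\Omega(n\log(N/n))$. □

**Proof of Proposition 14.** We begin with (ii). Let $T\ge2$, $t_l=T^l$ and $a_l=(t_l,t_l^2,t_l^3)$ for $1\le l\le N$. Let $v$ be the weight vector giving $a_l$ utility $-t_l$. For $i\ge2$, let $v_i$ be the weight vector giving it utility $-t_l(t_l-t_i)^2$. Then $a_1$ is uniquely optimal for $v$, and $a_i$ is uniquely optimal for $v_i$.

For $l\ne i$, the number $|v_i\cdot a_l|$ lies between $1/4$ and $1$ times $t_l\max(t_l,t_i)^2$. So, under both $v$ and $v_i$, the alternatives other than $a_i$ have negative utilities whose magnitudes grow by a factor of at least $T/4$ from each to the next.

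Choose $T$ large in terms of $F$ and $j$. The answer to a question not involving $a_i$ is then determined by its non-zero term of highest index, and is the same for $v$ and $v_i$. Run the strategy on $v$. Fewer than $(N-1)/j$ questions leave some $a_i$ with $i\ge2$ unused, so they cannot distinguish $v$ from $v_i$.

For (i), use this construction with $F=\{-1,1\}$ and $j=2$, and prefix a coordinate $1$ to every alternative. If the coefficients of a question have non-zero sum, answer with the sign of that sum. Otherwise the question is a multiple of an ordinary comparison; answer it according to $v$. After fewer than $(N-1)/2$ questions, some $i\ge2$ is unused. For large enough $D$, both $(D,v)$ and $(D,v_i)$ give all these answers, and their optimal alternatives differ.

For (iii), let $c_i=(1,i,i^2)$, and take the alternatives $a_i=(c_i,0)$ and $b_i=(c_i,c_i)$ for $1\le i\le N/2$. Write a question as $(q',q'')\in\mathbb R^3\times\mathbb R^3$.

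If $q'\ne0$, answer with the sign of its first non-zero coordinate. If $q'=0$, then the question is a multiple of some $b_i-a_i$, because any three of the $c_i$ are independent. Answer it as though $b_i$ is better than $a_i$.

After fewer than $N/2$ questions, some index $i$ has not occurred in a question of the second kind. For large $D$, the vector $(D^3,D^2,D,u)$ gives all the answers, both for $u=(1,0,0)$ and for $u=(i^2-\frac12,-2i,1)$. These two choices rank $a_i$ and $b_i$ in opposite orders. □

### Results in Section 7

**Proof of Theorem 15.** In Step 2, draw samples as in Proposition 3 until one is admissible. Proposition 6 continues to apply. So all recorded signs are correct, and a completed phase resolves at least $M/2$ vectors.

*Expected number of questions.* Let $W_d$ be the total rank of the passes started at depth $d$ in one phase, and let $W_d^{\rm g}$ be the total rank of the good ones. The rank of a pass is fixed before its sample is drawn. Proposition 3 therefore gives $\mathbb E W_d^{\rm g}\ge\frac78\,\mathbb E W_d$.

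A good pass that is not the last pass started in its call has completed without returning. The argument for (8) thus gives
$$
W_0^{\rm g}\le8n/\delta+n,\qquad W_d^{\rm g}\le8n/\delta+0.6\,W_{d-1}.
$$
Since $\frac87\cdot0.6<1$, it follows that $\mathbb E W_d=O(n/\delta)$, uniformly in $d$. So a phase terminates almost surely, with $O(nh^2)$ passes and $O(nh^4)$ questions in expectation.

In Theorem 10, choose $a$ uniformly from $A'$. With probability at least $1/4$, fewer than a quarter of $A'$ is strictly better, and the round removes at least a fifth of $A'$. The expected number of rounds is still $O(\log(2+N/n))$.

*Sizes of numbers.* Every subspace $L$ has a basis in $\Gamma$. Hence the images of $\Gamma$ modulo $L$ have rational coordinates of polynomial length.

In the proof of Proposition 2, use these images as the vectors $a_x$. The expansion coefficients defining $\Delta$ are ratios of minors of the input matrix, as one sees by adjoining a basis of $L$. Thus a single computable $\Delta$, with $\log\Delta$ polynomial, works throughout.

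The scales start at $1$. Each level of recursion lowers the smallest scale by a factor of at most $\varepsilon^{-M}$, and rescalings do not accumulate between passes of the same call. Every scale is therefore $\kappa^{-e}$ for a polynomially bounded integer $e$, and (9) is polynomial.

The vector representing a yardstick is zero or is obtained from a rescaled input vector by a change of sign and $O(h)$ multiplications by $24n$ or $3n/\eta$. It too has polynomial length.

*Work in a pass.* Leverages, squared distances and the admissibility test use only rational linear algebra. In particular, the squared Frobenius norm in (2) can be computed from the rational numbers $\langle\hat y,\hat z\rangle^2$. Sampling takes expected polynomial time.

The construction in Proposition 4 takes $O(r\log(1/\eta))$ operations. The one in Lemma 5 takes polynomially many exchanges, because all non-zero determinants have polynomial length. Each pass, excluding its recursive call, therefore takes expected polynomial time. Together with the bound on the expected number of passes, this proves the theorem. □
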